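# Exact Clustering by Selective Sampling: A Sharp Logarithmic Threshold for S⁵C on Noisy, Intersecting Subspaces

Claude

*Autonomous unpublished manuscript*

**Outline.** The guarantee of Matsushima and Brbić [1] for their S⁵C algorithm concerns $N$ noiseless points on $L$ subspaces of dimension $d$. It gives the subspace detection property (SDP) with probability $1-\delta$ after $T\ge 2dL+2L^2\log(2L/\delta)$ iterations. Its version for random data needs affinity below $\frac18\sqrt{\log(N/dL)/d}$. SDP does not imply that the final labels are correct.

We prove that on random data, with $L$ fixed, the same algorithm labels **every point correctly** after $T=O(\log N)$ iterations, independently of $d$. The normalized affinity may be any constant below one, the subspaces may intersect, and the noise may be stronger than the signal. The dimension need only exceed a constant times $\log N$. We also find the sharp constant in $T$ and the error exponent below this threshold. At constant positive affinity SDP fails in our regime, so the result cannot be reached through SDP.

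Section A recalls the algorithm. Section B proves a deterministic description of its output labels (Theorem 1). Section C proves the main result (Theorem 2 and Corollary 3) and compares it with earlier work. Section D treats random subsamples.

## Section A: S⁵C algorithm

### Pseudocodes

The point $x_i\in\mathbb R^M$ has label $\ell(i)\in[L]$. Each cluster $S_\ell=\{i:\ell(i)=\ell\}$ has $n=N/L$ points, and we put $m=T/L$. Norms are Euclidean or operator norms, and $e_1,\dots,e_L$ is the standard basis of $\mathbb R^L$. Given a subsample $S\subset[N]$, column $i$ of the matrix $C$ solves

$$\min\ \frac12\Big\|x_i-\sum_jC_{ji}x_j\Big\|^2+\lambda\sum_j|C_{ji}|\quad\text{subject to } C_{ji}=0\text{ for } j\notin S\setminus\{i\}.\tag{1}$$

SDP means that no column of $C$ vanishes and that $C_{ji}=0$ whenever $\ell(j)\ne\ell(i)$. We use batch size one, as do the analysis and experiments of [1].

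**Algorithm 1 (representation learning).** Start with $S=\varnothing$.

1. For $t=1,\dots,T$:
   - Draw a uniform index $i_t\in[N]$, called a *probe*. Solve (1) for $i_t$, and let $r_t$ be the residual.
   - Let $j_t$ maximize the *score* $|\langle x_j,r_t\rangle|$ over $j\notin S\cup\{i_t\}$. Add $j_t$ to $S$ if its score exceeds $\lambda$.
2. Solve (1) for all $i$ and return $W=|C|+|C|^\top$.

**Algorithm 2 (spectral clustering).**

1. Put $D_i=\sum_jW_{ij}$ and $A_{ij}=W_{ij}/\sqrt{D_iD_j}$, with $0/0=0$.
2. By orthogonal iteration on $I+A$, compute an orthonormal basis $V\in\mathbb R^{N\times L}$ for the eigenspace of the $L$ largest eigenvalues of $A$.
3. Normalize the nonzero rows of $V$ and apply $k$-means with $L$ centers, obtaining labels $\hat\ell(i)$.

We allow an error of $1/N$ in operator norm in step 2. In step 3 we allow any routine that comes within a fixed factor of the optimal cost and assigns each row to a nearest center.

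### Time and memory complexity

The inner products cost $O(NMT)$. In Section C the LASSO problems have at most $T$ variables and Hessian $I+o(1)$. The eigengap is bounded below, so $O(\log N)$ orthogonal iterations from a random start suffice. For fixed $L$ and $T=O(\log N)$, the work is therefore $O(NM\log N+N\log^2N)$, plus $N+T$ LASSO problems of logarithmic size and one $k$-means call in $\mathbb R^L$. The graph occupies $O(N\log N)$ memory.

## Section B: Deterministic data model

Fix a symmetric positive definite $L\times L$ matrix $\Psi$ with nonnegative entries. Define

$$\rho=\Psi\mathbf 1,\qquad H=\operatorname{diag}(\rho)^{-1/2}\Psi\operatorname{diag}(\rho)^{-1/2},\qquad F=\operatorname{diag}(\rho)^{1/2}\Psi^{-1}.\tag{2}$$

Suppose $|S|=T$, put $R=[N]\setminus S$, and let $s>0$ be a scale. For $j\in S$ and $i\in R$, define

$$B_{ji}=|C_{ji}|/s,\qquad \bar B_{ji}=\Psi_{\ell(j)\ell(i)},\qquad y_i=\Big(\frac1m\sum_{j\in S\cap S_k}B_{ji}\Big)_{k\in[L]}.$$

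**Theorem 1.** *Consider a sequence of instances with $N\to\infty$ and $T=o(N)$. Assume that, uniformly in $j\in S$, $i\in R$ and $\ell\in[L]$:*

- *(B1) $|S\cap S_\ell|=(1+o(1))m$ and $\sum_{j'\in S}W_{jj'}=o(sN)$.*
- *(B2) $\|B-\bar B\|=o(\sqrt{TN})$.*
- *(B3) $\|B_{\cdot i}\|=O(\sqrt T)$ and $\|B_{j\cdot}\|=O(\sqrt N)$.*
- *(B4) $n^{-1}\sum_{i\in R\cap S_\ell}B_{ji}=\Psi_{\ell(j)\ell}+o(1)$.*

*Then the output clusters can be numbered so that, for every fixed $\gamma>0$ and all large $N$,*

$$\hat\ell(j)=\ell(j)\ \ (j\in S),\qquad (Fy_i)_{\hat\ell(i)}\ge\max_k(Fy_i)_k-\gamma\ \ (i\in R).\tag{3}$$

Two lemmas, both under these assumptions, control the eigenvectors first in norm and then row by row. The second uses the first-order approximation through the eigenvalue equation that underlies entrywise analyses such as [10]. Rescaling $W$ does not change $A$, so we take $s=1$.

**Lemma 1.** *There is $R'\subset R$ of size $N-o(N)$ on which $y_i=\Psi e_{\ell(i)}+o(1)$ uniformly. Let $U,U'\in\mathbb R^{N\times L}$ have as columns the normalized indicators of the sets $S\cap S_\ell$ and $R'\cap S_\ell$, respectively, and put $\bar V=(U+U')/\sqrt2$. The gap after the $L$ largest eigenvalues of $A$ is bounded away from zero. Their eigenspace has an orthonormal basis $V$ with*

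$$\|V-\bar V\|=o(1),\qquad AV=VH',\qquad H'=H+o(1).$$

*Proof.* Applying (B2) to the indicators of the sets $S\cap S_k$ gives $\sum_{i\in R}\|y_i-\Psi e_{\ell(i)}\|^2=o(N)$. Markov's inequality yields $R'$. By (B1), (B3), (B4) and Cauchy–Schwarz, for $j\in S$ and $i\in R'$,

$$D_j=(1+o(1))n\rho_{\ell(j)},\qquad D_i=(1+o(1))m\rho_{\ell(i)},\qquad \sum_{i'\notin R'}W_{ji'}=o(N).\tag{4}$$

For unit vectors $a$ and $b$ supported on $S$ and $[N]\setminus R'$, respectively,

$$|a^\top Ab|^2\le\Big(\sum_{j\in S,\,i\notin R'}\frac{W_{ji}a_j^2}{D_j}\Big)\Big(\sum_{j\in S,\,i\notin R'}\frac{W_{ji}b_i^2}{D_i}\Big)=o(1).$$

The $R\times R$ block of $A$ is zero. Using (B2) and (4) on the $S\times R'$ block, we obtain

$$\|A-UHU'^\top-U'HU^\top\|=o(1).$$

The nonzero eigenvalues of $UHU'^\top+U'HU^\top$ are those of $H$ and $-H$, and its positive eigenspace is spanned by $\bar V$. Weyl's inequality and the Davis–Kahan theorem give the claims, with $H'=V^\top AV$. □

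**Lemma 2.** *Write the rows of $V$ as column vectors $v_i$. Uniformly over $j\in S$ and over $i\in R$ with $D_i>0$,*

$$v_j=\frac{e_{\ell(j)}+o(1)}{\sqrt{2m}},\qquad v_i=\sqrt{\frac{m}{2nD_i}}\,\big(Fy_i+o(1)\big).\tag{5}$$

*Proof.* For $i\in R$ the eigenvalue equation reads

$$\sqrt{D_i}\,H'v_i=\sum_{j\in S}B_{ji}v_j/\sqrt{D_j}.\tag{6}$$

By (B3), replacing $V$ with $\bar V$ on the right costs $o(\sqrt{T/N})$, and $y_i=O(1)$. The right side is therefore $\sqrt{m/(2n)}\,(\operatorname{diag}(\rho)^{-1/2}y_i+o(1))$. Since $H^{-1}\operatorname{diag}(\rho)^{-1/2}=F$, the second formula follows.

Put $\nu=\max_{j\in S}\|v_j\|$. Every vertex of positive degree has $\|v_i\|/\sqrt{D_i}=O(\nu/\sqrt N)$, by (4) for $i\in S$ and by (6) for $i\in R$. For $j\in S$, consider $H'v_j=\sum_iA_{ji}v_i$. By (4), the terms with $i\notin R'$ contribute $o(\nu)$.

The vector $(A_{ji})_{i\in R'}$ has norm $O(T^{-1/2})$, so replacing $V$ with $\bar V$ in the other terms costs $o(T^{-1/2})$. Now (B4) and (4) give

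$$H'v_j=(2m)^{-1/2}\big(He_{\ell(j)}+o(1)\big)+o(\nu).$$

Maximizing over $j$ shows that $\nu=O(T^{-1/2})$, and the first formula follows. □

### Proof of Theorem 1

For $i\in R$, (B3) gives $D_i=O(T)$. The prefactors in (5) are thus at least a constant times $N^{-1/2}$, and the numerical error $1/N$ is absorbed in the $o(1)$ terms. A different choice of orthonormal basis only rotates all rows together.

After normalization, each row in $S\cup R'$ is $e_{\ell(i)}+o(1)$, and only $o(N)$ other rows remain. The optimal $k$-means cost is therefore $o(N)$, and so is the computed cost. It follows that the computed centers can be numbered as $e_\ell+o(1)$, $\ell\in[L]$. This proves the claim for $S$.

Suppose that $i\in R$ and $(Fy_i)_k-(Fy_i)_{k'}>\gamma$. Then $D_i>0$. Since $Fy_i=O(1)$, coordinate $k$ of the normalized row exceeds coordinate $k'$ by a positive constant. The row is strictly closer to center $k$ than to center $k'$, so $\hat\ell(i)\ne k'$. □

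## Section C: Random data model

Let $\mathcal S_1,\dots,\mathcal S_L\subset\mathbb R^M$ be arbitrary $d$-dimensional subspaces with orthogonal projectors $P_\ell$. The points are independent and

$$x_i=\frac{x_i^0+\sigma\xi_i}{\sqrt{1+\sigma^2}},$$

where $x_i^0$ is uniform on the unit sphere of $\mathcal S_{\ell(i)}$ and $\xi_i\sim\mathcal N(0,I/M)$ is independent of it. For $\sigma=0$ this is the semi-random model of [1, 2]. Write $\pi_\ell$ for the law of a point of cluster $\ell$, and define

$$\Sigma_\ell=\frac{P_\ell/d+\sigma^2I/M}{1+\sigma^2},\quad s^2=\operatorname{tr}\Sigma_\ell^2,\quad a_{k\ell}^2=\frac{\operatorname{tr}(P_kP_\ell)}d,\quad \eta=(2\sigma^2+\sigma^4)\frac dM.$$

Here $a_{k\ell}\in[0,1]$ is the normalized affinity, and $s=d^{-1/2}$ when $\sigma=0$.

We fix $L\ge2$ and let $N\to\infty$. All other parameters may vary with $N$, subject to $T=o(d)$, $T=N^{o(1)}$ and

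$$\frac{\operatorname{tr}(\Sigma_k\Sigma_\ell)}{s^2}=\frac{a_{k\ell}^2+\eta}{1+\eta}\to\kappa_{k\ell}^2,\qquad\frac\lambda s\to\tau\in(0,\infty),\qquad\frac{T}{L\log N}\to\beta\in(0,\infty].\tag{7}$$

For independent standard Gaussians $g_k$, define a random vector $Y^\ell\in\mathbb R^L$ and a symmetric matrix $\Psi$ by

$$Y^\ell_k=(\kappa_{k\ell}|g_k|-\tau)_+,\qquad\Psi_{k\ell}=\mathbb EY^\ell_k.$$

If $\Psi$ is positive definite, take $F$ from (2) and put

$$\Delta_{\ell k}=(FY^\ell)_\ell-(FY^\ell)_k,\qquad J=\min_{k\ne\ell}\ \sup_{\theta\ge0}\big(-\log\mathbb Ee^{-\theta\Delta_{\ell k}}\big).$$

We have $0<J<\infty$, because $\mathbb E\Delta_{\ell k}=\sqrt{\rho_\ell}>0$ and $\mathbb P\{\Delta_{\ell k}=0\}>0$.

**Theorem 2.** *In this setting, assume that $\Psi$ is positive definite. With probability tending to one, S⁵C has the following properties.*

*(a) If $\beta J>1$, every point is clustered correctly.*

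*(b) If $\beta J<1$ and all $\kappa_{k\ell}$ are positive, the number of misclassified points is $N^{1-\beta J+o(1)}$.*

*(c) The share of the weight of $W$ that joins different clusters is $1-\operatorname{tr}\Psi/(\mathbf 1^\top\Psi\mathbf 1)+o(1)$. In particular, SDP fails if $\kappa_{k\ell}>0$ for some $k\ne\ell$.*

The threshold is thus $T=J^{-1}L\log N$. For $L=2$ and $\kappa_{12}<1$, the matrix $\Psi$ is positive definite for every $\tau$. For general $L$ a large enough constant $\tau$ suffices, as the following uniform statement shows.

**Corollary 3.** *Fix $L\ge2$, $a_0\in(0,1)$, $\eta_0\ge0$ and $\delta>0$. With $g\sim\mathcal N(0,1)$, put*

$$\kappa_0^2=\frac{a_0^2+\eta_0}{1+\eta_0},\qquad\tau^2=\frac{2\kappa_0^2\log(2L)}{1-\kappa_0^2},\qquad\psi=\mathbb E(|g|-\tau)_+.$$

*There is $K_0$ such that, whenever*

$$N\ge K_0,\qquad d\ge K_0\log N,\qquad\max_{k\ne\ell}a_{k\ell}\le a_0,\qquad\eta\le\eta_0,$$

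*S⁵C with $\lambda=\tau s$ and $T=\lceil21\psi^{-2}L\log N\rceil$ clusters every point correctly with probability at least $1-\delta$.*

For example, the subspaces may share 99% of their dimensions, and $\sigma$ may be of order $(M/d)^{1/4}$. The subsample may be far too small to span even one subspace.

### Relation to earlier work

The analyses in [2, 3, 4, 5] exclude false connections and need the normalized affinity to decay with $N$. The same holds for the exact clustering obtained by post-processing in [6]. The sampling-based guarantees of [9] concern the neighborhoods of the sampled points.

The closest results are [7] and [8]. Li and Gu [7] showed that a dense graph with false connections can be useful. For two noisy subspaces of any fixed affinity below one, they bound the fraction of errors made by spectral clustering of thresholded inner products. Wang, Liu, So and Balzano [8] refine such a clustering by the $K$-subspaces method. They obtain exact recovery for noiseless data with affinity at most $1/2$ and $d\gtrsim\log^3N$. Both methods compute all pairwise inner products. Corollary 3 gives exact recovery with noise, at every fixed affinity below one, for $d\gtrsim\log N$, from $O(N\log N)$ inner products. We choose $\tau$ by diagonal dominance, as [8] chooses its threshold.

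Our result has limits. The number $L$ is fixed, cluster sizes and dimensions are equal, and $K_0$ is not explicit. We do not treat bounded $d$ or the larger subsamples $T\ge2dL$ of [1]. The threshold is sharp for S⁵C at the given $\tau$, and is not claimed to be sharp among all algorithms.

### Preliminaries

Below, $c,K>0$ are constants independent of $N$, and $N$ is large. "With high probability" means with probability tending to one. Note that $\log N=O(T)$, and that positive definiteness of $\Psi$ forces $\kappa_{k\ell}<1$ for $k\ne\ell$. The top eigenvalue $\omega$ of $\Sigma_\ell$ has multiplicity at least $d$, and $\operatorname{tr}\Sigma_\ell=1$. Hence

$$d\omega^2\le s^2\le\omega\le1/d,\qquad d\omega\ge(1+\sigma^2)^{-1}.\tag{8}$$

Choose $\epsilon\to0$ so slowly that $\epsilon\ge1/\log N$, $\epsilon^2d/T\to\infty$, and $|\sqrt{\operatorname{tr}(\Sigma_k\Sigma_\ell)}/s-\kappa_{k\ell}|\le\epsilon/2$ for all $k,\ell$.

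For $x\sim\pi_\ell$, any matrix $Q$, any 1-Lipschitz function $f$ and any vector $v$,

$$\mathbb Ee^{\theta(f(Qx)-\mathbb Ef(Qx))}\le e^{K\theta^2\|Q\Sigma_\ell Q^\top\|},\tag{9}$$

$$\mathbb Ee^{\langle v,x\rangle}\le e^{v^\top\Sigma_\ell v/2}.\tag{10}$$

Inequality (9) is spherical and Gaussian concentration [11, Chapter 5], applied to $x^0$ and $\xi$ in turn. Inequality (10) holds because the even moments of a coordinate on the sphere are at most those of $\mathcal N(0,1/d)$. The law $\pi_\ell$ is symmetric, so $\mathbb Ef(Qx)=0$ when $f$ is odd.

Call $x$ *$\ell$-regular* if

$$\big|\|x\|-1\big|\le\epsilon,\qquad\Big|\frac{\|P_\ell x\|}{\sqrt{d\omega}}-1\Big|\le\epsilon,\qquad\Big|\frac{\|\Sigma_k^{1/2}x\|}s-\kappa_{k\ell}\Big|\le\epsilon\quad(k\in[L]).$$

Each norm here has the form $\|Qx\|$ with $\|Q\Sigma_\ell Q^\top\|\le1/d$, by (8). Its root mean square is within $\epsilon/2$ of the stated target. By (9), $x\sim\pi_\ell$ is $\ell$-regular except with probability $Ke^{-c\epsilon^2d}\le N^{-3}$.

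Put $\ell_t=\ell(i_t)$. With high probability the probes are distinct and each label occurs $(1+o(1))m$ times among them. We condition on such probe indices from now on.

Call $Z=(z_1,\dots,z_t)$, with $t\le T$, *good* if each $z_u$ is $\ell_u$-regular and the off-diagonal parts of $Z^\top Z$ and of every $Z^\top\Sigma_kZ/s^2$ have norm at most $\epsilon$. In that case

$$\|Z^\top Z-I\|\le4\epsilon,\qquad\|Z^\top\Sigma_kZ/s^2-\Gamma_k^2\|\le4\epsilon,\qquad\Gamma_k=\operatorname{diag}(\kappa_{\ell_uk})_{u\le t}.\tag{11}$$

The LASSO coefficient vector of $x$ on a good $Z$ is a function $\varphi(Z^\top x)$. This function is odd, and it is 2-Lipschitz by strong convexity. The optimality condition is

$$\varphi(b)=\operatorname{soft}_\lambda\big(b-(Z^\top Z-I)\varphi(b)\big),\tag{12}$$

where $\operatorname{soft}_\lambda(a)=\operatorname{sign}(a)(|a|-\lambda)_+$ acts coordinatewise.

Five lemmas lead to Theorem 2. Lemmas 3 and 4 describe a point that is independent of a good dictionary. Lemmas 5 and 6 handle the dependence created by selective sampling. Lemma 7 verifies the assumptions of Theorem 1.

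**Lemma 3.** *Let $1\le w\le d/100$, and let $Q$ have at most $w$ rows. Let $\Gamma$ be diagonal with entries in $[0,1]$, and suppose $\|Q\Sigma_\ell Q^\top-\Gamma^2\|\le\delta\le1$. Then $x\sim\pi_\ell$ can be coupled with a standard Gaussian vector $g$ so that, with probability at least $1-4e^{-w}$,*

$$\|g\|\le3\sqrt w,\qquad\|Qx-\Gamma g\|\le K\big(\sqrt\delta+\sqrt{w/d}\big)\sqrt w.$$

*Proof.* Write $x^0=h/\|h\|$ with $h\sim\mathcal N(0,P_\ell/d)$. The vector $(h+\sigma\xi)/\sqrt{1+\sigma^2}$ has law $\mathcal N(0,\Sigma_\ell)$. Hence, for a standard Gaussian $g$,

$$Qx=(Q\Sigma_\ell Q^\top)^{1/2}g+\Big(\frac1{\|h\|}-1\Big)\frac{Qh}{\sqrt{1+\sigma^2}}.$$

Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$, so the square root above is within $\sqrt\delta$ of $\Gamma$. With the stated probability, Gaussian concentration gives $\|g\|\le3\sqrt w$, $\|Qh\|/\sqrt{1+\sigma^2}\le3\sqrt{2w}$ and $|\|h\|-1|\le3\sqrt{w/d}$. These bounds prove the lemma. □

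For a good $Z$ with $T$ columns, put $b(x)=|\varphi(Z^\top x)|/s$ and $y(x)_k=m^{-1}\sum_{t:\ell_t=k}b_t(x)$. Let $m'=\min_k|\{t:\ell_t=k\}|=(1+o(1))m$.

**Lemma 4.** *The following holds uniformly over good $Z$ with $T$ columns. A point $x\sim\pi_\ell$ can be coupled with $g\sim\mathcal N(0,I_T)$ so that, outside an event of probability $4N^{-3}$,*

$$\|g\|\le K\sqrt T,\qquad\|Z^\top x/s-\Gamma_\ell g\|=o(\sqrt T),\qquad\|b(x)-\tilde b\|=o(\sqrt T),\tag{13}$$

*where $\tilde b_t=(\kappa_{\ell_t\ell}|g_t|-\tau)_+$. When (13) holds, $y(x)$ is within $o(1)$ of an average of $m'$ independent copies of $Y^\ell$. Moreover, uniformly in $t$,*

$$\mathbb Eb_t(x)^4\le K,\qquad\mathbb Eb_t(x)=\Psi_{\ell_t\ell}+o(1).\tag{14}$$

*Proof.* Lemma 3 with $Q=Z^\top/s$ and $w=T+3\log N$ gives the first two bounds. By (12), $\|\varphi(Z^\top x)-\operatorname{soft}_\lambda(Z^\top x)\|\le8\epsilon\|Z^\top x\|$, which gives the third.

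Keep $m'$ coordinates of $\tilde b$ for each label. They form $m'$ independent copies of $Y^\ell$. The other $o(T)$ coordinates sum to $o(T)$ by Cauchy–Schwarz. This proves the claim about $y(x)$.

Each coordinate of $\varphi$ is odd and 2-Lipschitz, so (9) and (11) bound the fourth moments. Each coordinate of $(Z^\top Z-I)\varphi$ is odd and $8\epsilon$-Lipschitz, so its mean absolute value is $O(\epsilon s)$. By (12),

$$\mathbb Eb_t(x)=\mathbb E(|\langle z_t,x\rangle|/s-\tau)_++o(1).$$

Lemma 3 with one row and $w=\epsilon^{-1/2}$ couples $\langle z_t,x\rangle/s$ with a $\mathcal N(0,\kappa_{\ell_t\ell}^2)$ variable, with difference tending to zero in probability. The second moments are bounded, so the difference also tends to zero in $L^1$. □

To analyze the selection we use a *restricted run*. In it, the candidates are the unselected indices outside $\{i_1,\dots,i_T\}$, and the best candidate is always added. For this run write

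$$p_t=x_{i_t},\quad z_t=x_{j_t},\quad Z_t=(z_1,\dots,z_t),\quad q_t=|\langle z_t,r_t\rangle|,$$

$$\mathcal H_t=(p_u,j_u,z_u)_{u\le t},\qquad\Omega_t=\{x:|\langle x,r_u\rangle|<q_u\text{ for all }u\le t\}.$$

Suppose that $q_1,\dots,q_t>0$, so that ties have probability zero. The history $\mathcal H_t$ determines the residuals, and it constrains each remaining candidate only by requiring it to lie in $\Omega_t$. Hence, **given $\mathcal H_t$, the later probes and the remaining candidates are independent. The probes keep their original laws, and candidate $j$ has law $\pi_{\ell(j)}(\cdot\mid\Omega_t)$.**

Put $q_*=(1-\sqrt\epsilon)s\sqrt{2\log N}$.

**Lemma 5.** *There is an event $G_T$, determined by $\mathcal H_T$ and of probability $1-o(1)$, on which the following holds. The restricted run coincides with Algorithm 1, and $Z_T$ is good. For all $t$ and $k$,*

$$\ell(j_t)=\ell_t,\qquad q_t>q_*,\qquad\pi_k(\Omega_T^c)\le N^{-1+o(1)}.$$

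*Proof.* Let $\Lambda_t=\{x:|\langle x,r_t\rangle|>q_*\}$. Let $E_t$ be the event that, with $\ell=\ell_t$:

- (i) $p_t$ is $\ell$-regular, $\|r_t\|\ge\frac12$, $\|P_\ell r_t\|\ge\frac12\sqrt{d\omega}$, and $|\|\Sigma_k^{1/2}r_t\|/s-\kappa_{k\ell}|\le2\epsilon$ for all $k$.
- (ii) $p_t\in\Omega_{t-1}$, $p_u\notin\Lambda_t$ for $u<t$, and $\pi_\ell(\Lambda_t\setminus\Omega_{t-1})\le1/n$.
- (iii) $\ell(j_t)=\ell$, $z_t$ is $\ell$-regular, and $q_t>q_*$.

Let $G_t$ be the event that $E_1,\dots,E_t$ hold and $Z_t$ is good. The events $G_t$ decrease, and $G_0$ is certain. In Steps 1 and 2 we condition on a history $\mathcal H_{t-1}$ in $G_{t-1}$, and write $Z,\Omega,p,r$ for $Z_{t-1},\Omega_{t-1},p_t,r_t$.

*Step 1: $E_t$ fails with probability at most $N^{-c}$.* By (9) and (11), $\|Z^\top p\|\le Ks\sqrt T$ except with probability $N^{-3}$. Since $p-r=Z\varphi(Z^\top p)$, (8) and (11) then give

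$$\|p-r\|\le Ks\sqrt T=o(\sqrt{d\omega}),\qquad\|\Sigma_k^{1/2}(p-r)\|\le Ks^2\sqrt T\le\epsilon s.$$

Thus (i) fails with probability at most $2N^{-3}$. Under (i), inequality (10) gives

$$\pi_\ell(\Lambda_t)\le N^{-1+o(1)},\qquad\pi_k(\Lambda_t)\le N^{-1-c}\quad(k\ne\ell).\tag{15}$$

The same bounds hold at the earlier steps, and $\Omega^c\subset\bigcup_{u<t}\Lambda_u$. Since $T=N^{o(1)}$,

$$\pi_k(\Omega^c)\le N^{-1+o(1)}\quad\text{for all }k.\tag{16}$$

Fix a vector $x$ that is regular for some cluster. Then

$$\langle x,r\rangle=\langle x,p\rangle-\langle Z^\top x,\varphi(Z^\top p)\rangle$$

is an odd $K$-Lipschitz function of $Qp$, where $Q=(x,Z)^\top$ satisfies $\|Q\Sigma_\ell Q^\top\|\le4s^2$. By (9), $\mathbb P\{x\in\Lambda_t\}\le N^{-c}$. This applies to each earlier probe. By Fubini's theorem it also gives

$$\mathbb E\,\pi_\ell(\Lambda_t\setminus\Omega)\le N^{-3}+N^{-c}\pi_\ell(\Omega^c).$$

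Together with (16) and Markov's inequality, these bounds show that (ii) fails with probability at most $N^{-c}$, after decreasing $c$.

Now fix $p$ satisfying (i) and (ii). Apply Lemma 3 with $Q=r^\top/\|\Sigma_\ell^{1/2}r\|$, $\delta=0$ and $w=3\log N$. Its error is at most $\epsilon\sqrt{\log N}$, so

$$\pi_\ell(\Lambda_t)\ge\mathbb P\big\{|g|>(1-\tfrac12\sqrt\epsilon)\sqrt{2\log N}\big\}-4N^{-3}\ge N^{-1+\sqrt\epsilon/2}.$$

The last inequality uses $\epsilon\ge1/\log N$. By (ii), at least half of this mass lies in $\Omega$. At least $n/2$ candidates belong to cluster $\ell$, so one of them lies in $\Lambda_t$ except with probability $\exp(-cN^{\sqrt\epsilon/2})\le N^{-1}$.

By (16), each candidate has density at most 2 relative to its original law. Hence, except with probability $N^{-c}$, all candidates are regular and, by (15), none from another cluster lies in $\Lambda_t$. This gives (iii).

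*Step 2: for every vector $v$,*

$$\mathbb E\big[e^{\langle v,z_t\rangle}\mathbf 1_{E_t}\mid\mathcal H_{t-1}\big]\le Ke^{K\omega\|v\|^2}.\tag{17}$$

Again fix $p$ satisfying (i) and (ii). For a candidate $j$ of cluster $\ell$, draw an independent $x'\sim\pi_\ell$. Let $\mathcal W_j$ be the event that the score of $x'$ exceeds $q_*$ and the scores of all candidates other than $j$. For $f\ge0$,

$$\mathbb E\big[f(x_j)\mathbf 1\{j_t=j,\ q_t>q_*\}\big]=\frac{\mathbb E\big[f(x')\mathbf 1_{\mathcal W_j}\mathbf 1\{x'\in\Omega\}\big]}{\pi_\ell(\Omega)}.\tag{18}$$

Taking $f=1$ and using (ii), we get

$$\sum_j\mathbb P(\mathcal W_j)\le1+n\,\pi_\ell(\Lambda_t\setminus\Omega)\le2.$$

Split the signal part of $x'$ along $P_\ell r$ and its noise part along $r$. This gives

$$x'=\alpha P_\ell r+\alpha'r+x^\perp,\qquad\langle x^\perp,r\rangle=0,$$

so $\mathcal W_j$ depends on $x'$ only through $(\alpha,\alpha')$. By (i) and (8), $|\alpha|\le2$. The variable $\alpha'$ is centered Gaussian with variance at most $4/M$, so $\mathbb P\{|\alpha'|>4\}\le2e^{-2M}$.

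Given $(\alpha,\alpha')$, the vector $x^\perp$ is the sum of two independent parts. One is the projected noise. The other is uniform on a sphere of radius at most $(1+\sigma^2)^{-1/2}$ in a space of dimension $d-1$. As in (10), $\mathbb E[e^{\langle v,x^\perp\rangle}\mid\alpha,\alpha']\le e^{\omega\|v\|^2}$. On the event $|\alpha'|>4$ we use Cauchy–Schwarz and (10) instead. Altogether,

$$\mathbb E\big[e^{\langle v,x'\rangle}\mathbf 1_{\mathcal W_j}\big]\le e^{\omega\|v\|^2}\Big(\mathbb P(\mathcal W_j)\,e^{2|\langle P_\ell v,r\rangle|+4|\langle v,r\rangle|}+2e^{-M}\Big).$$

Sum over $j$, using (18) and $ne^{-M}\le1$. Given $p$, the expectation in (17) is at most

$$8\exp\big(\omega\|v\|^2+2|\langle P_\ell v,r\rangle|+4|\langle v,r\rangle|\big).$$

Both inner products are odd $4\|v\|$-Lipschitz functions of $p$. Integrating over $p$ with Cauchy–Schwarz and (9) proves (17).

*Step 3: the dictionary stays good.* Let $Q$ be $I$ or one of the matrices $\Sigma_k/s^2$. By (8), $\omega\|Q\|\le1/d$. For a unit vector $a\in\mathbb R^t$, the quadratic form of the off-diagonal part of $Z_t^\top QZ_t$ at $a$ is $2X$, where

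$$X=\sum_{u\le t}a_u\langle z_u,v_u\rangle,\qquad v_u=Q\sum_{u'<u}a_{u'}z_{u'}.$$

The vector $v_u$ is determined by $\mathcal H_{u-1}$, and $\|v_u\|^2\le2\|Q\|$ on $G_{u-1}$. Applying (17) successively for $u=t,\dots,1$ gives

$$\mathbb E\big[e^{\theta X}\mathbf 1_{G_{t-1}\cap E_t}\big]\le K^Te^{K\theta^2/d}\qquad(\theta\in\mathbb R).$$

The unit sphere has a $\frac14$-net of size at most $9^T$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Chernoff's bound therefore gives

$$\mathbb P\big((G_{t-1}\cap E_t)\setminus G_t\big)\le2(L+1)(9K)^Te^{-c\epsilon^2d}\le N^{-1}.$$

Combined with Step 1, this shows that $\mathbb P(G_T^c)\le T(N^{-c}+N^{-1})=o(1)$.

On $G_T$, conditions (ii) and (iii) show that at step $t$ every other probe has score below $q_t$. Also $q_t>q_*>\lambda$. By induction, Algorithm 1 makes the same choices as the restricted run. The bound on $\pi_k(\Omega_T^c)$ follows as in (16). □

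The probes influence the dictionary, so Lemma 4 does not apply to them directly. We use a leave-one-out argument with a union bound over the point that a probe selects. The factor $N$ lost in the union bound is recovered because that point must have a very large score.

**Lemma 6.** *Fix $\gamma>0$. With high probability, for the dictionary $Z_T$ and every $t$,*

$$\|b(p_t)\|\le K\sqrt T,\qquad\|y(p_t)-\Psi e_{\ell_t}\|\le\gamma.$$

*Proof.* For a non-probe index $j$, let $Z^{t,j}$ be the final dictionary of the restricted run in which step $t$ simply sets $j_t=j$. This dictionary is independent of $p_t$. It equals $Z_T$ whenever the unaltered run selects $j$ at step $t$.

Condition on a good value $Z$ of $Z^{t,j}$ and apply Lemma 4 to $p_t$. When (13) holds, so does the first claim, and

$$|\langle z_t,p_t-r_t\rangle|\le\|Z_{t-1}^\top z_t\|\cdot2\|Z_{t-1}^\top p_t\|=o(s\sqrt T).$$

Thus $q_t>q_*$ forces $|g_t|\ge\sqrt{2\log N}-o(\sqrt T)$. This event has probability at most $N^{-1}e^{o(T)}$.

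Under (13), coordinate $t$ contributes only $O(T^{-1/2})$ to $y(p_t)$. A failure of the second claim therefore forces the vector

$$\Big(m^{-1}\sum_{u\ne t:\ \ell_u=k}\tilde b_u\Big)_{k\in[L]}$$

to deviate from its mean by at least $\gamma/2$. This event is independent of $g_t$, and it has probability at most $Ke^{-c\gamma^2T}$ by Gaussian concentration. Summing over $t$ and $j$, the probability of a failure on $G_T$ is at most

$$TN\big(4N^{-3}+N^{-1}e^{o(T)-c\gamma^2T}\big)=o(1).\qquad\square$$

**Lemma 7.** *With high probability, the output of Algorithm 1 satisfies (B1)–(B4).*

*Proof.* Lemma 5 gives the cluster sizes in (B1). By regularity and (10), with high probability $|\langle x_i,x_j\rangle|\le3s\sqrt{\log N}$ for all $i\ne j$. A selected point is represented on $Z_T$ with its own column removed, and this LASSO map is also 2-Lipschitz. Its coefficient vector thus has norm at most $6s\sqrt{T\log N}=sN^{o(1)}$, which proves (B1).

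By Lemma 6, the probe columns satisfy the column bound in (B3). Their total squared norm is $O(T^2)$, so they are negligible in the other conditions.

Call a point *ordinary* if it is neither a probe nor selected. Condition on a history in $G_T$. The ordinary points are then independent, with densities at most 2 relative to their original laws. A union bound over (13) gives the column bound in (B3). Since $\pi_\ell(\Omega_T^c)=o(1)$, the estimates (14) remain valid under the conditional laws. Chebyshev's inequality and a union bound over the $T=o(N)$ rows give (B4) and the row bound in (B3).

For (B2), put $\chi_i=B_{\cdot i}-\bar B_{\cdot i}$ for ordinary $i$. The coordinates of $\tilde b$ are independent, have variances at most 1, and have mean vector $\bar B_{\cdot i}$. By (13) and the fourth moment bound, $\mathbb E\|b(x)-\tilde b\|^2=o(T)$. Hence

$$\|\mathbb E\chi_i\chi_i^\top\|\le4+o(T)=o(T),\qquad\mathbb E\|\chi_i\|^4\le KT^2.$$

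By independence,

$$\mathbb E\Big\|\sum_i\big(\chi_i\chi_i^\top-\mathbb E\chi_i\chi_i^\top\big)\Big\|_F^2\le KNT^2.$$

So $\|\sum_i\chi_i\chi_i^\top\|=o(NT)$ with high probability, which is (B2). □

### Proof of Theorem 2

By Lemma 7, conclusion (3) holds with high probability for each fixed $\gamma>0$. The selected points are therefore labeled correctly. So are the probes, by Lemma 6 and $F\Psi e_\ell=\sqrt{\rho_\ell}\,e_\ell$. It remains to count the errors among ordinary points, conditionally on a history in $G_T$. Define

$$J_{\ell k}(a)=\sup_{\theta\ge0}\big(-\theta a-\log\mathbb Ee^{-\theta\Delta_{\ell k}}\big).$$

Exchanging suprema shows that $J_{\ell k}(a)\uparrow J_{\ell k}(0)$ as $a\downarrow0$.

*Upper bound.* By (3), a point $i\in S_\ell$ that receives label $k\ne\ell$ has $(Fy_i)_\ell-(Fy_i)_k\le\gamma$. Outside the exceptional event of Lemma 4, an average of $m'$ independent copies of $\Delta_{\ell k}$ is then at most $2\gamma$. By Chernoff's bound, the expected number of ordinary points satisfying this inequality for some $k$ is at most

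$$2N\Big(L\exp\big(-m'\min_{k\ne\ell}J_{\ell k}(2\gamma)\big)+4N^{-3}\Big).$$

We have $m'/\log N\to\beta$, and $\gamma$ is arbitrarily small. Markov's inequality proves (a) and the upper bound in (b).

*Lower bound.* Assume the hypotheses of (b), and take a pair with $J_{\ell k}(0)=J$. Write $\Delta_{\ell k}=\langle f,Y^\ell\rangle$, where $f=F^\top(e_\ell-e_k)$. Since $\langle f,\Psi e_k\rangle=-\sqrt{\rho_k}<0$, some coordinate of $f$ is negative. The coordinates of $Y^\ell$ are independent and unbounded above, so $\Delta_{\ell k}$ is unbounded below. The convex function $J_{\ell k}$ is therefore finite on $\mathbb R$, and hence continuous.

By Cramér's theorem [12, Section 2.2], an average of $m'$ copies of $\Delta_{\ell k}$ is below $-2\gamma$ with probability

$$N^{-\beta J_{\ell k}(-2\gamma)+o(1)}.$$

For small $\gamma$, this dominates both $4N^{-3}$ and $\pi_\ell(\Omega_T^c)\le N^{-1+o(1)}$. By Lemma 4, each ordinary point of $S_\ell$ thus satisfies $(Fy_i)_k-(Fy_i)_\ell>\gamma$ with conditional probability at least $N^{-\beta J_{\ell k}(-2\gamma)+o(1)}$. These events are independent, so with high probability at least $N^{1-\beta J_{\ell k}(-2\gamma)+o(1)}$ of them occur. By (3), each produces an error.

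Letting $\gamma\downarrow0$ proves (b). Renumbering the output clusters cannot reduce the count, because our numbering already makes only $o(N)$ errors.

*False connections.* By (B1) and (B4), the weight between $S\cap S_k$ and $R\cap S_\ell$ is $smn(\Psi_{k\ell}+o(1))$. The weight inside $S$ is $o(smn)$, and there is none inside $R$. This proves (c). □

### Proof of Corollary 3

Suppose that no $K_0$ works. Then there are counterexamples with $N\to\infty$ and $d/\log N\to\infty$, so that $T=o(d)$. Along a subsequence, (7) holds with $\beta=21/\psi^2$ and with $\kappa_{k\ell}\le\kappa_0$ for $k\ne\ell$.

The function $u\mapsto e^{u^2/2}\,\mathbb P\{|g|>u\}$ is decreasing on $[0,\infty)$. Hence, for $k\ne\ell$,

$$\Psi_{k\ell}\le\int_\tau^\infty\mathbb P\{|g|>u/\kappa_0\}\,du\le e^{-\tau^2(\kappa_0^{-2}-1)/2}\,\psi=\frac\psi{2L}.$$

The diagonal entries equal $\psi$, so $\Psi\succeq\frac\psi2I$ and $\psi\le\rho_\ell\le\frac32\psi$. As a function of $(g_1,\dots,g_L)$, the variable $\Delta_{\ell k}$ has mean $\sqrt{\rho_\ell}$ and Lipschitz constant at most $2\sqrt{\rho_\ell+\rho_k}/\psi$. Gaussian concentration gives

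$$J\ge\min_{k\ne\ell}\frac{\rho_\ell\,\psi^2}{8(\rho_\ell+\rho_k)}\ge\frac{\psi^2}{20}.$$

Thus $\beta J>1$, and Theorem 2(a) contradicts the choice of the counterexamples. □

## Section D: Random sampling case

The SDP guarantee of [1] extends to uniformly random subsamples. Our threshold extends to them as well.

**Proposition 4.** *Theorem 2 and Corollary 3 remain true if the selection loop is replaced by a uniformly random set $S$ of size $T$.*

*Proof.* With high probability $S$ contains $(1+o(1))m$ points of each cluster. Condition on such a set $S=\{j_1,\dots,j_T\}$, and put $\ell_t=\ell(j_t)$ and $z_t=x_{j_t}$. Let $E_t$ be the event that $z_t$ is $\ell_t$-regular. The $z_t$ are independent, so (10) gives (17). Step 3 of Lemma 5 then shows that $Z_T$ is good with high probability. There are no probes, and the other points are independent of $Z_T$. Lemma 7 and the proofs of Theorem 2 and Corollary 3 now apply with $\Omega_T=\mathbb R^M$. □

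In this balanced model, selective and uniform sampling therefore have the same threshold and the same error exponent.
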